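\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\mathrm{SNR}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Two Sharp Batch-Size Thresholds for Mini-Batch Expectation-Maximization in Low-SNR Multi-Reference Alignment}
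\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mini-batching is widely used to free expectation-maximization (EM) from its initial template. We determine when it does so for cyclic multi-reference alignment as the signal-to-noise ratio (SNR) tends to zero. The dimension is fixed and odd, each iteration uses $B$ fresh observations and a constant step $\eta$, and the template has a non-vanishing spectrum and is on the scale of the signal.

The fate of frequency $k$ is decided by $\Lambda_k=B|X^\star_k|^2/(\eta\sigma^2)$, where $X^\star_k$ is the Fourier coefficient of the signal and $\sigma^2$ is the noise variance. Over runs of order $\SNR^{-3}$ observations, the frequency dies out if $\Lambda_k\le1/2$, and otherwise its power equilibrates to a Gamma law. Under a mild additive condition on the surviving frequencies, the phases with $1/2<\Lambda_k\le3/2$ become uniformly random, while the phases with $\Lambda_k>3/2$ converge to an explicit elliptic diffusion on a torus.

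Template bias therefore depends on the batch size in an unexpected way. If all $\Lambda_k<1/4$, as on pure noise, then with high probability every Fourier phase stays close to that of the template for all time. If all $\Lambda_k>1/2$ and the dimension is at least five, the template is forgotten after $O(\SNR^{-3})$ observations, even if it is a spurious fixed point of population EM. If, in addition, the spectrum of the signal is nearly flat and the $\Lambda_k$ are large, a typical iterate recovers the signal from this number of observations, which is of the optimal order.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many imaging problems ask for a signal of which only randomly transformed, very noisy copies are available. Multi-reference alignment (MRA) is the simplest model of this kind, and a standard testing ground for the algorithms of cryo-electron microscopy (cryo-EM) \cite{bandeira,sigworth}. These algorithms refine a template, and at low signal-to-noise ratio (SNR) their output may reflect the template more than the data \cite{henderson}. Mini-batch iterations are a common remedy. This paper studies when the remedy works.

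\subsection{Problem description}

Let $\cT_\ell$ be the circular shift by $\ell$ on $\mathbb{R}^d$. The observations are independent and of the form
\begin{align}\label{eq:model}
y_i=\cT_{\ell_i}x^\star+\xi_i,\qquad \ell_i\sim\mathrm{Unif}(\mathbb{Z}_d),\quad \xi_i\sim\mathcal{N}(0,\sigma^2I_d),
\end{align}
with $\ell_i$ independent of $\xi_i$. The goal is to estimate $x^\star$ up to a shift, and $\SNR=\|x^\star\|^2/(d\sigma^2)$.

\paragraph{Mini-batch EM.}
Given an estimate $x$, the softly aligned version of an observation $y$ is
\begin{align}
M(x;y)=\sum_{\ell\in\mathbb{Z}_d}\gamma_\ell(x;y)\,\cT_\ell^{-1}y,\qquad
\gamma_\ell(x;y)=\frac{\exp(\langle y,\cT_\ell x\rangle/\sigma^2)}{\sum_{j}\exp(\langle y,\cT_jx\rangle/\sigma^2)}.
\end{align}
Full-batch expectation-maximization (EM) averages $M(x;y)$ over the data set, and population EM takes its expectation. Mini-batch, or online, EM \cite{cappe} starts at a template $\hat x^{(0)}$ and uses $B$ new observations in each iteration:
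\begin{align}\label{eq:mbem}
\hat x^{(t+1)}=(1-\eta)\hat x^{(t)}+\frac{\eta}{B}\sum_{i=tB+1}^{(t+1)B}M(\hat x^{(t)};y_i),\qquad 0<\eta\le1.
\end{align}
This is also stochastic gradient descent (SGD) on the negative log-likelihood, with learning rate $\eta\sigma^2$.

\paragraph{Full-batch EM at low SNR.}
Any estimator needs order $\SNR^{-3}$ observations to recover a generic signal \cite{abbe,perry}. Likelihood maximization matches the moments one after another \cite{fan,katsevich}. Fan, Sun, Wang and Wu \cite{fan} showed that for odd $d\ge53$ and high noise, the population likelihood has spurious local maxima for an open set of signals. Balanov, Huleihel and Bendory \cite{source} showed that near the truth, population EM corrects Fourier magnitudes in order $\SNR^{-1}$ iterations and needs order $\SNR^{-2}$ iterations for the phases. They also proved that on pure noise it keeps the phases of the template, a form of the \emph{Einstein from Noise} phenomenon. One-step versions for hard alignment are studied in \cite{efn,yin}.

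\paragraph{Mini-batching and template bias.}
Cryo-EM software builds its initial models with stochastic gradient methods \cite{punjani,kimanius}. On the basis of heuristics and of experiments with adaptive optimizers, \cite{source} argues that mini-batching itself weakens Einstein from Noise, and that smaller batches weaken it more. To our knowledge, no theorem describes the effect of the batch size on MRA at low SNR.

\paragraph{Gradient noise in other models.}
Multiplicative noise can stabilize an unstable equilibrium. The classical example is the stochastic logistic equation, whose stationary Gamma density changes type at two noise levels \cite{horsthemke}. The same mechanism can attract SGD to saddles and maxima \cite{ziyin,chen}, and it underlies our first threshold. Diffusion limits of SGD along a manifold of minimizers are known when the iterates concentrate on the manifold \cite{li}. Here they do not concentrate: the magnitudes fluctuate by a constant factor, and the phase dynamics are singular where a magnitude vanishes.

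\subsection{Main results}

Write $X^\star_k$ for the unitary Fourier coefficients of $x^\star$, and define the \emph{batch SNR} of frequency $k$ by
\begin{align}\label{eq:Lambda}
\Lambda_k=\frac{B}{\eta}\cdot\frac{|X^\star_k|^2}{\sigma^2}.
\end{align}
We fix an odd dimension, a signal, and a template with non-vanishing spectrum. We then let $\sigma\to\infty$ with $B/\eta$ proportional to $\sigma^2$, so that the $\Lambda_k$ stay fixed. Table~\ref{tab:regimes} summarizes the limit.

\begin{table}[t]
\centering\small
\caption{\textbf{The three regimes of a frequency} (Theorem~\ref{thm:main}). The statements about phases require Assumption~\ref{ass:sum}.}\label{tab:regimes}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|l|}
\hline
\textbf{Regime}&\textbf{Batch SNR}&\textbf{Power, in units of $\eta\sigma^2/B$}&\textbf{Phase}\\
\hline\hline
Extinct&$\Lambda_k\le1/2$&$0$&see Section~\ref{sec:small}\\
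\hline
Incoherent&$1/2<\Lambda_k\le3/2$&$\mathrm{Gamma}(\Lambda_k-1/2)$&uniformly random\\
\hline
Coherent&$\Lambda_k>3/2$&$\mathrm{Gamma}(\Lambda_k-1/2)$&elliptic diffusion\\
\hline
\end{tabular}
\end{table}

\subsubsection{The scaling limit}

\begin{thm}[Informal: two thresholds]
In the limit above, consider runs that use a constant multiple of $\SNR^{-3}$ observations. Suppose that each frequency with $\Lambda_k>1/2$ is a sum of two other such frequencies. Then the phases with $\Lambda_k>3/2$ converge to the diffusion \eqref{eq:sde}. The remaining phases and all the powers average out over time to the independent laws in Table~\ref{tab:regimes}.
\end{thm}

The template need not be close to the signal. The theorem gives a resolution limit: a typical iterate has no coherent phase at a frequency where $|X_k^\star|^2\le3\eta\sigma^2/(2B)$. This holds even when the run has used enough data to determine that phase accurately.

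\subsubsection{Small batches make the template permanent}

If all $\Lambda_k<1/2$, the iterates decay exponentially to a constant signal, with high probability. If all $\Lambda_k<1/4$, then in addition every phase stays within $o(1)$ of the phase of the template for all time (Theorem~\ref{thm:small}). The same holds for any fixed batch size and step as $\sigma\to\infty$ (Proposition~\ref{prop:fixed}). In this regime mini-batching alone does not remove Einstein from Noise. The bias persists even when a signal is present and the supply of data is unlimited.

\subsubsection{Larger batches erase the template}

If $d\ge5$ and all $\Lambda_k>1/2$, the template is forgotten after $O(\SNR^{-3})$ observations (Corollary~\ref{cor:forget}). This holds for every spectrum, including those for which population EM has spurious fixed points. If the spectrum is nearly flat and the $\Lambda_k$ are large, then from every template a typical iterate is close to the true signal (Theorem~\ref{thm:recover}). We do not prove this last statement for general spectra, and we do not track the dependence of constants on $d$.

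\section{Preliminaries and fundamental properties}

\subsection{Notation}

Throughout, $d\ge3$ is odd and $\sigma=1$. The weights $\gamma_\ell$ do not depend on the means of $x$ and $y$, so we project all signals and observations onto the mean-zero subspace. Put $\omega=e^{2\pi\mathrm{i}/d}$ and $X_k=d^{-1/2}\sum_jx_j\omega^{-jk}$. Frequencies range over $\cK=\mathbb{Z}_d\setminus\{0\}$. Since $X_{-k}=\overline{X_k}$, those in $\cK_+=\{1,\dots,(d-1)/2\}$ determine $x$. We call $x$ \emph{non-vanishing} if $X_k\ne0$ for all $k\in\cK$.

The set of ordered \emph{triples} is
\[
\cZ=\{(k,l,m)\in\cK^3:\ k+l+m=0\}.
\]
No two entries of a triple are opposite. Vectors of powers are extended evenly from $\cK_+$ to $\cK$. Vectors of phases $\theta$, and their dual vectors $a$, are extended oddly, and $\langle a,\theta\rangle=\sum_{k\in\cK_+}a_k\theta_k$. We write $O_P(\beta)$ for $\beta$ times a tight family of random variables.

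\subsection{The update in the Fourier domain}

Let $U_m=\overline{Y_m}X_m$, so that $\langle y,\cT_\ell x\rangle=\sum_mU_m\omega^{-m\ell}$. The $k$-th Fourier coefficient of $M(x;y)$ is $Y_k\sum_\ell\gamma_\ell\omega^{k\ell}$. Expanding the exponentials shows that it equals $Y_k(U_k+N_k(U))$, where
\begin{align}\label{eq:N}
N_k(U)=\frac12\sum_{l+m=k}U_lU_m+\frac16\sum_{j+l+m=k}U_jU_lU_m-\frac12U_k\sum_mU_mU_{-m}+O(\|U\|^4).
\end{align}
For real signals the remainder bound is global, and the gradient of the remainder is $O(\|U\|^3)$, because the softmax has bounded derivatives of every order. The function $N_k$ also extends holomorphically to a neighborhood of the origin in $\mathbb{C}^{\cK}$.

One step of \eqref{eq:mbem}, with batch $y_1,\dots,y_B$, now reads
\begin{align}\label{eq:step}
X_k'=(1+\alpha_k)X_k+\frac\eta B\sum_{i=1}^BY_{i,k}N_k(U_i),\qquad
\alpha_k=\frac\eta B\sum_{i=1}^B\big(|Y_{i,k}|^2-1\big).
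\end{align}
The multiplier $1+\alpha_k$ is real and positive. To first order, then, batch noise changes the magnitudes and leaves the phases alone. If $X_k\ne0$, then $X_k'$ is a real-analytic function of the batch that is not identically zero. Hence the iterates from a non-vanishing template are almost surely non-vanishing.

\subsection{The low-SNR scaling}

Fix $b>0$, a signal $v$ (possibly zero), and a non-vanishing $u$. We let $\beta\to0$ with
\begin{align}\label{eq:scaling}
x^\star=\beta v,\qquad \hat x^{(0)}/\beta\to u,\qquad B/\eta=b/\beta^2.
\end{align}
Subject to this, $B\in\mathbb{N}$ and $\eta\in(0,1]$ may depend on $\beta$ in any way. In particular, both $\eta=1$ and $B=1$ are allowed. With $r_k=|V_k|$ we have $\Lambda_k=br_k^2$. The rescaled iterate is described by
\[
Z_k^{(t)}=\hat X_k^{(t)}/\beta,\qquad p_k^{(t)}=|Z_k^{(t)}|^2,\qquad\theta_k^{(t)}=\arg Z_k^{(t)}-\arg V_k,
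\]
where $\arg0=0$. The powers and the phases evolve with the time steps
\begin{align}\label{eq:clocks}
h=\eta\beta^2\qquad\text{and}\qquad\eps=\eta\beta^4,
\end{align}
respectively. Note that $\eta^2/B=h/b$ and $\beta^4/b\le h\le\beta^2$. A run of $s/\eps$ iterations uses $bs\beta^{-6}$ observations, which is of order $\SNR^{-3}$ when $v\neq0$.

\section{Small batches: collapse and permanent bias}\label{sec:small}

We begin with a fixed batch size and step. By \eqref{eq:step}, the growth rate of frequency $k$ near the origin is
\[
\lambda_k=\E\log\Big(1-\eta+\frac\eta B\sum_{i=1}^B|Y_{i,k}|^2\Big).
\]
It depends continuously on $|X_k^\star|$ and, by Jensen's inequality, it is negative when $X_k^\star=0$.

\begin{proposition}[Fixed batch size]\label{prop:fixed}
Fix $B$ and $\eta$.
\begin{enumerate}
\item \emph{(Collapse.)} For any $x^\star$ with $\max_k\lambda_k<0$ and any template, $\hat x^{(t)}\to0$ almost surely.
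\item \emph{(Frozen phases.)} If $x^\star=\beta v$ and $\hat x^{(0)}/\beta\to u$ with $u$ non-vanishing, then for every $k$, $\sup_{t\ge0}|\theta_k^{(t)}-\theta_k^{(0)}|=O_P(\beta)$ as $\beta\to0$.
\end{enumerate}
\end{proposition}

The first part applies even when the template is the true signal. The next theorem shows that both effects extend to batches of order $\SNR^{-1}$.

\begin{thm}[Permanent template bias]\label{thm:small}
Assume \eqref{eq:scaling} and $\Lambda_{\max}=\max_k\Lambda_k<1/2$. With probability tending to one, $\hat x^{(t)}\to0$ exponentially fast. Moreover, every $k$ with $\Lambda_k>2\Lambda_{\max}-1/2$ satisfies
\begin{align}\label{eq:frozen}
\sup_{t\ge0}\big|\theta_k^{(t)}-\theta_k^{(0)}\big|=O_P(\beta).
\end{align}
\end{thm}

The condition on $k$ always holds at the strongest frequency. It holds at every frequency if $\Lambda_{\max}<1/4$ or if the spectrum is flat. Both results are proved in Appendix~\ref{app:small}.

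\section{Mini-batch EM at low SNR: the scaling limit}\label{sec:limit}

Define the sets of incoherent, coherent and surviving frequencies by
\[
\cI=\{k:1/2<\Lambda_k\le3/2\},\qquad\cC=\{k:\Lambda_k>3/2\},\qquad\cP=\cI\cup\cC.
\]

\begin{assum}\label{ass:sum}
Every $k\in\cP$ equals $l+m$ for some $l,m\in\cP\setminus\{k,-k\}$.
\end{assum}

The assumption holds if $\cP=\cK$ and $d\ge5$, since any $l\notin\{0,k,-k,2k\}$ will do. It also holds for a low-pass set $\cP=\{\pm1,\dots,\pm K\}$ with $K\ge3$, since $1=3-2$ and $k=(k-1)+1$.

\paragraph{The limiting objects.}
Let $\nu$ be the law of independent variables $(p_k)_{k\in\cK_+}$, where $p_k=0$ for $k\notin\cP$, and $p_k$ has density proportional to $p^{\Lambda_k-3/2}e^{-bp}$ for $k\in\cP$. Let $\Theta$ be the diffusion on the torus of coherent phases given by
\begin{align}\label{eq:sde}
d\Theta=\mu(\Theta)\,ds+\Sigma^{1/2}dW,\qquad\Theta(0)=\lim_{\beta\to0}\,(\theta_k^{(0)})_{k\in\cC}.
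\end{align}
Its drift is
\begin{align}\label{eq:mu}
\mu_k(\theta)=-\frac12\sum_{\substack{l,m\in\cC\\k+l+m=0}}r_kr_lr_m\,\E_\nu\Big[\sqrt{p_lp_m/p_k}\Big]\sin(\theta_k+\theta_l+\theta_m).
\end{align}
Its covariance is defined by $a^\top\Sigma a=\E_\nu[\Psi_a(p)]/b$ for $a$ supported on $\cC$, where
\begin{align}\label{eq:Psi}
\Psi_a(p)=\frac1{24}\sum_{(k,l,m)\in\cZ}p_kp_lp_m\Big(\frac{a_k}{p_k}+\frac{a_l}{p_l}+\frac{a_m}{p_m}\Big)^2,
\end{align}
and fractions with a zero numerator are omitted. These expectations are finite, because $\E_\nu[1/p_k]=b/(\Lambda_k-3/2)$ for $k\in\cC$.

Finally, for a function $F$ of the rescaled iterate, put $\bar F(\theta)=\E F(Z^\theta)$. Here $Z^\theta$ has powers drawn from $\nu$, phases $\arg V_k+\theta_k$ on $\cC$, and independent uniform phases on $\cI\cap\cK_+$.

\begin{thm}[Scaling limit of mini-batch EM]\label{thm:main}
Assume \eqref{eq:scaling}, fix $S>0$, and let $\beta\to0$.
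\begin{enumerate}
\item \emph{(Fourier magnitudes.)} The empirical distribution of $\{p^{(t)}:t<S/\eps\}$ converges weakly to $\nu$, in probability.
\end{enumerate}
If Assumption~\ref{ass:sum} holds, then also:
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{(Coherent phases.)} The process $s\mapsto(\theta_k^{(\lfloor s/\eps\rfloor)})_{k\in\cC}$ converges in distribution to $\Theta$ on $[0,S]$.
\item \emph{(The whole iterate.)} For every bounded continuous $F$,
\begin{align}\label{eq:avg}
\eps\sum_{t<S/\eps}\Big(F(Z^{(t)})-\bar F(\theta^{(t)})\Big)\longrightarrow0\quad\text{in probability}.
\end{align}
\end{enumerate}
\end{thm}

\paragraph{Origin of the thresholds.}
The multiplier $1+\alpha_k$ has mean $1+hr_k^2$ and variance close to $h/b$. Its mean logarithm is therefore close to $h(\Lambda_k-1/2)/b$, which gives the first threshold. The quadratic term in \eqref{eq:N} moves the phase of frequency $k$ with a variance of order $\eps/p_k$ per step. The mean of $1/p_k$ under $\nu$ is finite exactly when $\Lambda_k>3/2$, which gives the second.

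\paragraph{Outline of the proof.}
The difficulty is that a magnitude may come arbitrarily close to zero, where Taylor expansions of its logarithm and its phase fail. We first replace the data by a phase-randomized model, to which the true model is contiguous over $O(\beta^{-6})$ observations. In that model, rotating one Fourier coefficient of the batch makes the update a holomorphic function of the rotation. Jensen's formula then bounds the drift of $\log|Z_k|$ from below, however small $|Z_k|$ is. A reflection symmetry gives the phase increments independent random signs, so a divergent variance forces a uniform phase. The drift \eqref{eq:mu} appears when we return to the true model. The details are in Appendices~\ref{app:prelim}--\ref{app:phases}.

\section{Forgetting the template and recovering the signal}\label{sec:forget}

Let $\hat x_{[s]}$ be an iterate whose index is drawn uniformly, and independently of the data, from $\{t:s\le\eps t<s+1\}$. It uses at most $b(s+1)\beta^{-6}$ observations. The results of this section are proved in Appendix~\ref{app:stationary}.

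\begin{corollary}[Loss of memory]\label{cor:forget}
Assume \eqref{eq:scaling} and Assumption~\ref{ass:sum}. Then $\Sigma$ is positive definite and $\Theta$ has a unique stationary law $\pi$.
\begin{enumerate}
\item As $\beta\to0$, $\hat x_{[s]}/\beta$ converges in distribution. The limit is within total variation distance $Ce^{-cs}$ of the law of $Z^\theta$ with $\theta\sim\pi$. This law and the constants $C,c>0$ do not depend on the template.
\item If $\cC$ contains a triple, then $\pi$ is biased toward the true bispectrum. Precisely, $-\operatorname{div}\mu$ is a positive combination of the functions $\cos(\theta_k+\theta_l+\theta_m)$ over the triples in $\cC$, and $\E_\pi[-\operatorname{div}\mu]>0$.
\end{enumerate}
\end{corollary}

The spurious maxima found in \cite{fan} are fixed points of population EM whose Fourier magnitudes are close to those of the signal. They are therefore admissible templates, after passing to a subsequence. Population EM never leaves them, whereas mini-batch EM with $\min_k\Lambda_k>1/2$ forgets them.

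\begin{thm}[Recovery from every template]\label{thm:recover}
For every odd $d\ge5$ there is $\kappa_d>0$ with the following property. Let $v$ be non-vanishing with $\max_kr_k\le(1+\kappa_d)\min_kr_k$, and let $\epsilon_0>0$. For every sufficiently large $b$ there is $s_0$ such that, under \eqref{eq:scaling}, for all $s\ge s_0$ and every non-vanishing $u$,
\[
\liminf_{\beta\to0}\ \PP\Big(\min_\ell\|\hat x_{[s]}-\cT_\ell x^\star\|\le\epsilon_0\|x^\star\|\Big)\ge1-\epsilon_0.
\]
\end{thm}

This is a single run of \eqref{eq:mbem} with $O(\SNR^{-3})$ observations. It uses no restarts, and the proof needs no information about spurious optima. For a flat spectrum and $d\ge5$, with common batch SNR $\Lambda$, our results give the following sequence. The phases are those of the template for $\Lambda<1/2$, uniformly random for $1/2<\Lambda\le3/2$, correlated with the truth for $\Lambda>3/2$, and accurate as $\Lambda\to\infty$.

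\section{Discussion and outlook}

\subsection{Implications for mitigation strategies}

The parameter that governs mini-batching is $B/\eta$, measured in units of the inverse SNR of each frequency. Reducing it helps against template bias only down to a point, below which the bias becomes permanent. Increasing it makes frequencies coherent in order of decreasing power. This suggests that a growing batch size, as proposed in \cite{source}, acts as an automatic coarse-to-fine scheme.

Our results do not contradict the experiments in \cite{source}. Those use momentum, coordinatewise normalization, repeated passes over the data and large images, and we analyze none of these. The results do show that the observed mitigation is not a general consequence of mini-batching alone.

\subsection{Open problems}

As $b\to\infty$, the drift \eqref{eq:mu} becomes a gradient flow for the bispectrum objective of \cite{fan}. For a general spectrum, however, the noise is not matched to the metric of this flow, so $\pi$ need not be a Gibbs measure. We do not know whether $\pi$ concentrates on the true signal for every non-vanishing $v$.

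The thresholds rely on the linearized update being diagonal. When irreducible representations have multiplicities, as in cryo-EM, the multipliers become random matrices and the thresholds should change. The Nyquist frequency in even dimension also needs separate treatment.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:prelim} introduces the phase-randomized model and the one-step estimates. Appendices~\ref{app:mag} and~\ref{app:phases} treat the magnitudes and the phases, and together prove Theorem~\ref{thm:main}. Appendix~\ref{app:stationary} studies the stationary law, and Appendix~\ref{app:small} treats small batches. Constants may depend on $d,b,u,v$ and $S$, but not on $\beta$.

\section{Preliminaries}\label{app:prelim}

\subsection{The phase-randomized model}

Let $\PP$ be the law of the model \eqref{eq:model}. Let $\QQ$ be the law obtained when, in each observation, the shifted signal is replaced by $\beta v_\psi$. Here $v_\psi$ has Fourier coefficients $V_ke^{\mathrm{i}\psi_k}$, with fresh independent uniform phases $(\psi_k)_{k\in\cK_+}$. This is a version of the surrogate data of \cite{theiler}.

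The moduli $(|Y_k|)_{k\in\cK_+}$ are independent and have the same laws under $\PP$ and $\QQ$. Under $\QQ$ the phases are uniform, and independent of each other and of the moduli. Polynomial moments under $\QQ$ differ from those of pure noise by $O(\beta^2)$. In Appendices~\ref{app:prelim}--\ref{app:phases}, $\E$ and $L^j$ refer to $\QQ$ unless stated otherwise. Define the real cubic
\[
H(y)=\frac1{6d}\sum_\ell\langle y,\cT_\ell v\rangle^3=\frac16\sum_{(k,l,m)\in\cZ}\overline{Y_kY_lY_m}\,V_kV_lV_m,\qquad\E H=0.
\]

\begin{lem}[Change of measure]\label{lem:lr}
The likelihood ratio $L_1=d\PP/d\QQ$ of one observation satisfies $\|L_1-1-\beta^3H\|_{L^2}=O(\beta^4)$. The ratio $L$ of one batch satisfies
\[
\|L-1\|_{L^2}=O(\sqrt\eps),\qquad\Big\|L-1-\beta^3\sum_{i=1}^BH(y_i)\Big\|_{L^2}=O(\beta\sqrt\eps).
\]
Every event $A$ determined by the first $\lceil S/\eps\rceil$ batches satisfies $\PP(A)\le C\,\QQ(A)^{1/2}$.
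\end{lem}

\begin{proof}
We have
\[
L_1(y)=\frac{d^{-1}\sum_\ell\exp(\beta\langle y,\cT_\ell v\rangle)}{\E_\psi\exp(\beta\langle y,v_\psi\rangle)}.
\]
For fixed $y$, both inner products have mean zero and variance $\sum_k|Y_k|^2r_k^2$. Their third moments are $6H(y)$ and $0$. The denominator is at least one. Taylor's theorem gives $|L_1-1-\beta^3H|\le C\beta^4e^{C\|y\|}$, which proves the first claim.

In particular, $\chi=\E(L_1-1)^2=O(\beta^6)$. By independence, the squared norm of $L-1-\sum_i(L_1(y_i)-1)$ is $(1+\chi)^B-1-B\chi$. Since $B\beta^6=b\eps$, this is $O(\eps^2)$, and the batch estimates follow. The whole run has $O(\beta^{-6})$ observations, so its likelihood ratio has a bounded second moment. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Thus convergence in probability and tightness transfer from $\QQ$ to $\PP$.

\begin{lem}[Symmetry]\label{lem:sym}
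Under $\QQ$, conditionally on the moduli of the batch, the law of $(X'_k/X_k)_k$ depends on the current iterate only through its magnitudes. This law is invariant under complex conjugation.
\end{lem}

\begin{proof}
Put $\tilde Y_k=Y_ke^{-\mathrm{i}\arg X_k}$, which has the same conditional law as $Y_k$. Then $U_m=\overline{\tilde Y_m}|X_m|$ and $Y_k/X_k=\tilde Y_k/|X_k|$, so \eqref{eq:step} gives the first claim. Conjugating $\tilde Y$ preserves its law, and $N_k(\overline U)=\overline{N_k(U)}$, which gives the second.
\end{proof}

\subsection{One-step estimates}

Let $R=\log(1/\beta)$, and let $\tO$ hide powers of $R$. The estimates below are conditional on a current iterate with $\|Z\|\le R$, and uniform in it. Fix $k$, and let $U^\circ$ be $U$ with the coordinates $\pm k$ set to zero. We rewrite \eqref{eq:step} as
\begin{align}\label{eq:split}
X_k'=(1+\alpha_k+\rho_k)X_k+\zeta_k,
\end{align}
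where
\[
\zeta_k=\frac\eta B\sum_iY_{i,k}N_k(U_i^\circ),\qquad
\rho_k=\frac{\eta}{BX_k}\sum_iY_{i,k}\big(N_k(U_i)-N_k(U_i^\circ)\big).
\]

\begin{lem}\label{lem:moments}
The variables $(\alpha_k)_{k\in\cK_+}$ are independent, $\E\alpha_k^2=h/b+O(h\beta^2)$, and for every fixed $j\ge2$,
\begin{align*}
\E\alpha_k&=hr_k^2,&\E\rho_k&=-hp_k+\tO(h\beta),&\E\zeta_k&=0,\\
\|\alpha_k\|_{L^j}&=O(\sqrt h),&\|\rho_k\|_{L^j}&=\tO(\beta\sqrt h),&\|\zeta_k\|_{L^j}&=\tO(\beta^2\sqrt h).
\end{align*}
\end{lem}

\begin{proof}
The variable $|Y_k|^2$ has mean $1+\beta^2r_k^2$ and variance $1+2\beta^2r_k^2$, which gives the first two moments of $\alpha_k$. The phase of $Y_k$ is independent of $U^\circ$, so $\E\zeta_k=0$.

For $\E\rho_k$, multiply \eqref{eq:N} by $Y_k$ and average over the phases. Only the monomials $U_kU_mU_{-m}$ can contribute. Their coefficient is $1-1=0$ for $m\ne\pm k$, and $\frac12-1=-\frac12$ for $m=\pm k$. The remainder contributes $O(|U_k|\|U\|^3)$ to $N_k(U)-N_k(U^\circ)$. Hence
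\begin{align}\label{eq:rhomean}
\E\rho_k=-\tfrac12\eta|X_k|^2\,\E|Y_k|^4+O(\eta\|x\|^3),\qquad\E|Y_k|^4=2+O(\beta^2).
\end{align}
The summands of $\rho_k$ and $\zeta_k$ are bounded by $\eta/B$ times $C\|x\|\|y_i\|^3$ and $C\|x\|^2\|y_i\|^3$, respectively. The $L^j$ bounds follow from the Marcinkiewicz--Zygmund inequality, since $\eta/\sqrt B=\sqrt{h/b}$ and $h\le\beta\sqrt h$.
\end{proof}

\paragraph{The modified chain.}
Call a batch \emph{good} if $\|y_i\|\le R$ for all $i$ and $|\alpha_k|\le R^2\sqrt h$ for all $k$. This depends only on the moduli. By Gaussian tail bounds and Bernstein's inequality, a batch fails to be good with probability smaller than every power of $\beta$, under both laws. Restricting to good batches therefore does not affect the estimates above, up to negligible errors. On a good batch,
\begin{align}\label{eq:det}
|\alpha_k|=\tO(\sqrt h),\qquad|\rho_k|=\tO(\eta\beta),\qquad|\zeta_k|=\tO(\eta\beta^2).
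\end{align}

Choose $q>2$ with $q<2\Lambda_k-1$ for all $k\in\cC$, and $\delta\in(0,1)$ with $q(1-\delta)>2$. We modify the chain in two ways. It skips every batch that is not good. It is also frozen at the first time $\tau$ at which $\|Z\|>R$, or $|Z_k|<\beta^{1-\delta}$ for some $k\in\cC$. Lemma~\ref{lem:sym} remains valid for the modified chain, which we use in Appendices~\ref{app:mag} and~\ref{app:phases}. By Lemma~\ref{lem:confine} below, it agrees with the original chain up to time $T=\lceil S/\eps\rceil$, with probability tending to one under both laws.

\section{Fourier magnitudes}\label{app:mag}

Write $\Delta$ for a one-step increment before time $\tau$. Lemma~\ref{lem:moments} and \eqref{eq:det} give $|\Delta p_k|=\tO(\sqrt h)$ and, for $k,l\in\cK_+$,
\begin{align}\label{eq:pmom}
\E\Delta p_k=hp_k\big(2r_k^2+\tfrac1b-2p_k\big)+\tO(h\beta),\qquad
\E[\Delta p_k\Delta p_l]=\tfrac{4h}{b}p_k^2\,\mathbf{1}_{k=l}+\tO(h\beta).
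\end{align}
These are the moments of independent stochastic logistic equations, with generator
\[
\mathcal{L}=\sum_{k\in\cK_+}\Big(p_k\big(2r_k^2+\tfrac1b-2p_k\big)\partial_k+\tfrac2bp_k^2\partial_k^2\Big).
\]
Put $g_k=r_k^2-1/(2b)=(\Lambda_k-1/2)/b$.

\subsection{Confinement}

\begin{lem}\label{lem:confine}
Let $\cW(Z)=\sum_{k\in\cK_+}e^{bp_k/2}+\sum_{k\in\cC}|Z_k|^{-q}$. Then $\QQ(\tau\le T)\to0$, and
\[
\eps\,\E\sum_{t<T\wedge\tau}\cW(Z^{(t)})\le C.
\]
\end{lem}

\begin{proof}
We have $\mathcal{L}e^{bp_k/2}=\frac b2p_k(2r_k^2+\frac1b-p_k)e^{bp_k/2}$. By \eqref{eq:pmom} and Taylor's theorem, $\E\Delta e^{bp_k/2}\le h(C-e^{bp_k/2})$.

For $k\in\cC$, write $Z_k'/Z_k=1+\alpha_k+e_k$, where $e_k=\rho_k+\zeta_k/X_k$. When $|Z_k|\ge\beta^{1-\delta}$,
\begin{align}\label{eq:e}
\|e_k\|_{L^j}=\tO\big(\sqrt\eps/|Z_k|\big)=\tO(\beta^\delta\sqrt h),\qquad|e_k|=\tO(\beta^\delta)\ \text{on good batches}.
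\end{align}
A second-order expansion gives
\[
\E\Delta|Z_k|^{-q}=qh|Z_k|^{-q}\Big(p_k-r_k^2+\frac{q+1}{2b}+\tO(\beta^\delta)\Big)\le h\big(C-c|Z_k|^{-q}\big),
\]
by the choice of $q$. Thus $\E\Delta\cW\le h(C-c\cW)$. Summing, and using $hT=O(\beta^{-2})$,
\[
\E\,\cW(Z^{(T\wedge\tau)})+ch\,\E\sum_{t<T\wedge\tau}\cW(Z^{(t)})\le C\beta^{-2}.
\]
This proves the second claim. At time $\tau$ we have $\cW\ge\beta^{-q(1-\delta)}$ for small $\beta$, so Markov's inequality proves the first.
\end{proof}

Call $F(Z)$ \emph{moderate} if it is continuous where the coherent coordinates are non-zero, and $|F(Z)|\le C(1+\|Z\|^C)(1+\sum_{k\in\cC}|Z_k|^{-2})$. Since $q>2$, such a function is $o(\cW)$ as $\cW\to\infty$. Also $\E_\nu\cW<\infty$. By Lemma~\ref{lem:confine}, our limit statements for time averages of bounded continuous functions therefore extend to moderate functions by truncation.

\subsection{A lower bound on the logarithmic drift}

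The next lemma places no lower bound on $|Z_k|$.

\begin{lem}\label{lem:log}
For every $k$, uniformly before time $\tau$,
\[
\E\Delta\log|Z_k|\ge h\big(g_k-p_k-\tO(\beta)\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: rotating the batch.} Fix a good batch. For $|z|=1$, replace every $Y_{i,k}$ by $zY_{i,k}$ and every $Y_{i,-k}$ by $Y_{i,-k}/z$. This preserves $\QQ$ and goodness. It replaces $(U_{i,k},U_{i,-k})$ by $(U_{i,k}/z,\,zU_{i,-k})$. Since $\|U_i\|\le\beta R^2$, the resulting ratio $f(z)=X_k'/X_k$ extends holomorphically to a neighborhood of the annulus $1/8\le|z|\le1$. Expanding $N_k$ to first order in the coordinates $\pm k$ gives
\[
f(z)=G(z)+wz,\qquad G(z)=P(z)+e(z),\qquad P(z)=1+\alpha_k+c_0+c_2z^2.
\]
Here $w=\zeta_k/X_k$, the coefficients $c_0,c_2$ are $\tO(\eta\beta)$, and $e$ is holomorphic with $\sup|e|=\tO(\eta|X_k|)$ on the annulus. For small $\beta$, we have $|P-1|\le1/10$ on the unit disc and $|e|\le1/10$ on the annulus.

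\emph{Step 2: Jensen's formula.} Let $J_r(f)$ be the mean of $\log|f|$ over $|z|=r$. We claim that
\begin{align}\label{eq:jensen}
J_1(f)\ge J_1(G)-C|w|\sup|e|.
\end{align}
If $|w|\ge3$, then $|f|\ge|G|$ on the unit circle and the claim is clear. Suppose $|w|<3$. On $|z|=1/8$ we have $|f-1|<1$, so $f$ has winding number zero there. The derivative of $J_r(f)$ in $\log r$ is the winding number on $|z|=r$, which is non-decreasing in $r$ by the argument principle. Hence $J_1(f)\ge J_{1/8}(f)$. Similarly, $J_1(G)=J_{1/8}(G)$. Therefore
\[
J_1(f)-J_1(G)\ge J_{1/8}(1+wz/G)\ge J_{1/8}(1+wz/P)-C|w|\sup|e|.
\]
The function $1+wz/P$ is holomorphic and has no zeros in the disc $|z|\le1/8$, and it equals one at the origin. So $J_{1/8}(1+wz/P)=0$, which proves \eqref{eq:jensen}.

\emph{Step 3: averaging.} On the unit circle, $G$ is the value of $1+\alpha_k+\rho_k$ for the rotated batch. Taking expectations over good batches in \eqref{eq:jensen},
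\[
\E\Delta\log|Z_k|\ge\E\big[\log|1+\alpha_k+\rho_k|;\ \text{good}\big]-\tO(\eta)\,\E|\zeta_k|.
\]
By Lemma~\ref{lem:moments}, the first term is $h(r_k^2-p_k)-h/(2b)+\tO(h\beta)$, and the second is $\tO(h^{3/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(1)}

We use the occupation-measure method of \cite{kurtz}, and exclude boundary measures through growth rates, as in stochastic persistence theory \cite{schreiber}. Let $m_\beta=T^{-1}\sum_{t<T\wedge\tau}\delta_{p^{(t)}}$. By Lemma~\ref{lem:confine}, these random measures are tight and their mass tends to one. Let $m$ be a subsequential limit in distribution.

\paragraph{Step 1: $m$ is invariant.}
Let $f$ be smooth with compact support in $[0,\infty)^{\cK_+}$. By \eqref{eq:pmom}, $f(p^{(T\wedge\tau)})-f(p^{(0)})$ equals $hT(m_\beta(\mathcal{L}f)+\tO(\beta))$ plus a martingale of variance $O(hT)$. Since $hT\to\infty$, we get $m_\beta(\mathcal{L}f)\to0$ in probability. Thus, almost surely, $m(\mathcal{L}f)=0$ for all such $f$. Echeverr\'ia's theorem \cite[Theorem~4.9.17]{ek} states that a probability measure with this property is the marginal law of a stationary solution of the martingale problem for $\mathcal{L}$.

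\paragraph{Step 2: the invariant measures.}
Each coordinate of the $\mathcal{L}$-diffusion stays at zero if it starts there. Otherwise it is given by
\[
p_k(t)=\frac{e^{2A(t)}}{1/p_k(0)+2\int_0^te^{2A(t')}dt'},\qquad A(t)=g_kt+b^{-1/2}W_k(t).
\]
By time reversal, $2\int_0^te^{2(A(t')-A(t))}dt'$ has the law of $2\int_0^te^{-2A(t')}dt'$. This integral diverges if $g_k\le0$. If $g_k>0$, Dufresne's identity \cite{dufresne} says that the reciprocal of its limit has the Gamma law with shape $bg_k$ and rate $b$. In both cases $p_k(t)$ converges in law to the $k$-th marginal of $\nu$.

The coordinates evolve independently. Hence every invariant measure is a mixture of the measures obtained from $\nu$ by setting some coordinates to zero. In particular,
\begin{align}\label{eq:mix}
\int p_k\,dm=g_k\,m(p_k>0),\qquad k\in\cP.
\end{align}

\paragraph{Step 3: no surviving coordinate vanishes.}
Sum Lemma~\ref{lem:log} over $t<T\wedge\tau$. The total increase of $\log|Z_k|$ is at most $\log(R+1)+C=o(hT)$. Hence $\liminf\E\int p_k\,dm_\beta\ge g_k$. Lemma~\ref{lem:confine} gives uniform integrability, so $\E\int p_k\,dm\ge g_k$. By \eqref{eq:mix}, $m(p_k>0)=1$ almost surely for every $k\in\cP$. Thus $m=\nu$. This proves the claim under $\QQ$, and Lemma~\ref{lem:lr} transfers it to $\PP$.\qed

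\medskip
Since $S$ is arbitrary, the same limit holds on every window $s\le\eps t<s'$.

\section{Fourier phases}\label{app:phases}

We lift the phases to $\mathbb{R}$ by taking $\Delta\theta_k$ to be the principal argument of $Z_k'/Z_k$.

\subsection{One-step phase increments}

\begin{lem}\label{lem:phase}
Fix a non-zero vector $a$, and let $z_*=\min\{|Z_k|:a_k\ne0\}$. Uniformly before time $\tau$, when $z_*\ge\beta^{1-\delta}$, we have $|\langle a,\Delta\theta\rangle|=\tO(\beta^\delta)$ and
\begin{align}
\E_\QQ\langle a,\Delta\theta\rangle&=0,\qquad
\E_\PP\langle a,\Delta\theta\rangle=\eps\big(\langle a,D(Z)\rangle+\tO(\beta^\delta/z_*)\big),\label{eq:pmean}\\
\E\langle a,\Delta\theta\rangle^2&=\eps\big(\Psi_a(p)/b+\tO(\beta^\delta/z_*^2)\big)\quad\text{under both laws},\label{eq:pvar}
\end{align}
where $D_k(Z)=\frac12\Im\big(V_kZ_k^{-1}\sum_{l+m=k}Z_lZ_m\overline{V_lV_m}\big)$.
\end{lem}

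\begin{proof}
Let $a_k\neq0$. Since $\alpha_k$ is real, \eqref{eq:e} gives $\Delta\theta_k=(1+\tO(\beta^\delta))\Im e_k$ on good batches. This proves the uniform bound. Lemma~\ref{lem:sym} gives $\E_\QQ\Delta\theta_k=0$. Put
\[
G_k(y)=\frac{Y_k}{2Z_k}\sum_{l+m=k}\overline{Y_lY_m}\,Z_lZ_m,\qquad\chi_k=\frac{\eta\beta}B\sum_i\Im G_k(y_i).
\]
By \eqref{eq:N}, $\Im e_k-\chi_k$ is $\eta/B$ times a sum of independent terms of size $\tO(\beta^2/z_*)\|y_i\|^4$. These terms are centered, by the conjugation symmetry in the proof of Lemma~\ref{lem:sym}. Hence
\begin{align}\label{eq:chi}
\|\chi_k\|_{L^4}=\tO(\sqrt\eps/z_*),\qquad\|\Delta\theta_k-\chi_k\|_{L^4}=\tO(\beta^\delta\sqrt\eps/z_*).
\end{align}

\emph{The mean.} We have $\E_\PP\Delta\theta_k=\E_\QQ[\Delta\theta_k(L-1)]$. By Lemma~\ref{lem:lr}, \eqref{eq:chi} and Cauchy--Schwarz, this equals $\eps\,\E[H\Im G_k]+\tO(\eps\beta^\delta/z_*)$. We may evaluate the expectation under pure noise. As no two entries of a triple are opposite, Wick's formula gives $\E[H\,Y_kY_lY_m]=V_kV_lV_m$ for $(k,l,m)\in\cZ$. This yields $D_k(Z)$.

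\emph{The variance.} With $\tilde Y$ as in Lemma~\ref{lem:sym}, symmetrizing over the entries of a triple gives
\[
\sum_{k\in\cK_+}a_k\Im G_k=\frac1{12\,\mathrm{i}}\sum_{(k,l,m)\in\cZ}c_{klm}\tilde Y_k\tilde Y_l\tilde Y_m,\qquad
c_{klm}=\sqrt{p_kp_lp_m}\Big(\frac{a_k}{p_k}+\frac{a_l}{p_l}+\frac{a_m}{p_m}\Big).
\]
Under pure noise, Wick's formula gives the variance $\frac6{144}\sum c_{klm}^2=\Psi_a(p)$. Since $\eta^2\beta^2/B=\eps/b$, this and \eqref{eq:chi} prove \eqref{eq:pvar} under $\QQ$. Passing to $\PP$ changes the second moment by at most $\|\langle a,\Delta\theta\rangle\|_{L^4}^2\|L-1\|_{L^2}$, which is within the stated error.
\end{proof}

\subsection{Incoherent phases are uniform}

\begin{lem}\label{lem:scramble}
Suppose Assumption~\ref{ass:sum} holds. Let $a$ be an integer vector supported on $\cP$, with $a_k\ne0$ for some $k\in\cI$. Then for every bounded measurable $f$ and every $s\le S$,
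\[
\eps\sum_{t<s/\eps}f(p^{(t)})\,e^{\mathrm{i}\langle a,\theta^{(t)}\rangle}\longrightarrow0\quad\text{in }L^2(\QQ).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:sym}, the law of the trajectory is unchanged if each increment vector $\Delta\theta^{(j)}$ is multiplied by an independent uniform sign, while the powers are kept. Averaging over these signs gives, for $t<t'$,
\begin{align}\label{eq:cos}
\Big|\E\Big[\overline{f(p^{(t)})}f(p^{(t')})e^{\mathrm{i}\langle a,\theta^{(t')}-\theta^{(t)}\rangle}\Big]\Big|
\le\|f\|_\infty^2\,\E\prod_{t\le j<t'}\big|\cos\langle a,\Delta\theta^{(j)}\rangle\big|.
\end{align}
The product is at most $\exp(-\frac12\sum_jI_j)$, where $I_j=\sin^2\langle a,\Delta\theta^{(j)}\rangle$. By dominated convergence, it suffices to show that $\sum_jI_j\to\infty$ in probability on every window $s_1\le\eps j<s_2$.

First, $\E_\nu\Psi_a=\infty$. Indeed, Assumption~\ref{ass:sum} provides a triple $(k,l,m)$ with $l,m\in\cP\setminus\{\pm k\}$. Given $p_l$ and $p_m$, its term in \eqref{eq:Psi} is of order $1/p_k$ as $p_k\to0$, and $\E_\nu[1/p_k]=\infty$ because $\Lambda_k\le3/2$.

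Let $0\le\varphi\le1$ be continuous, with compact support in $\{p:p_j>0\text{ for all }j\in\cP\}$. Lemma~\ref{lem:phase} applies on this support. Together with Theorem~\ref{thm:main}(1) under $\QQ$, it gives
\[
\sum_{s_1\le\eps j<s_2}\E[I_j\mid\mathcal{F}_j]\ge\frac{s_2-s_1}b\,\E_\nu[\varphi\Psi_a]-o_P(1),
\]
where $\mathcal{F}_j$ is the past. Letting $\varphi$ increase to one shows that the left side tends to infinity in probability. Since $0\le I_j\le1$, the process $\exp\sum_j\big((1-e^{-1})\E[I_j\mid\mathcal{F}_j]-I_j\big)$ is a supermartingale. Hence $\sum_jI_j\to\infty$ in probability as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(2) and (3)}

We use the following case of \cite[Theorem~7.4.1]{ek}. Consider adapted processes $\theta^{(t)}$ with convergent initial values, whose increments are bounded by constants tending to zero. Let $\mu$ be bounded and Lipschitz. Suppose that
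\begin{align}\label{eq:ek}
\sum_{t<s/\eps}\Big(\E[\Delta\theta^{(t)}\mid\mathcal{F}_t]-\eps\mu(\theta^{(t)})\Big)\to0,\qquad
\sum_{t<s/\eps}\operatorname{Cov}(\Delta\theta^{(t)}\mid\mathcal{F}_t)\to s\Sigma,
\end{align}
in probability, uniformly for $s$ in compact sets. Then $\theta^{(\lfloor s/\eps\rfloor)}$ converges in distribution to the diffusion with drift $\mu$ and covariance $\Sigma$.

\paragraph{Step 1: the limit under $\QQ$.}
For $a$ supported on $\cC$, the function $\Psi_a$ is moderate. The errors in Lemma~\ref{lem:phase} sum to $o_P(1)$, by Lemma~\ref{lem:confine}. So Theorem~\ref{thm:main}(1) gives the covariance condition in \eqref{eq:ek} for the coherent phases, under both laws. Under $\QQ$ their drift is zero, and they converge to a Brownian motion. In particular, they are asymptotically equicontinuous in probability.

\paragraph{Step 2: averaging.}
We prove \eqref{eq:avg} under $\QQ$, which suffices by Lemma~\ref{lem:lr}. By part (1), we may set the extinct coordinates to zero and restrict the powers to a compact set. By the Stone--Weierstrass theorem, it is then enough to treat $F=f(p)e^{\mathrm{i}\langle a,\theta\rangle}$, with $f$ continuous and compactly supported, and $a$ an integer vector supported on $\cP$.

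If $a$ has a non-zero coordinate in $\cI$, then $\bar F=0$ and Lemma~\ref{lem:scramble} applies. Otherwise $\bar F=\E_\nu[f]\,e^{\mathrm{i}\langle a,\theta\rangle}$. Divide $[0,S]$ into short intervals. On each of them, Step~1 lets us replace $e^{\mathrm{i}\langle a,\theta\rangle}$ by its initial value, and part (1) replaces the average of $f$ by $\E_\nu[f]$. Refining the partition proves part (3).

For bounded $F$, the partial sums in \eqref{eq:avg} are Lipschitz in the time horizon up to $O(\eps)$, so the convergence is uniform over horizons in $[0,S]$. By truncation, the same holds for moderate $F$.

\paragraph{Step 3: the drift under $\PP$.}
For $k\in\cC$, the function $D_k$ is moderate. In $\bar D_k$, a term with an extinct frequency vanishes. A term with an incoherent frequency averages to zero, because no two entries of a triple are opposite. The remaining terms give $\bar D_k=\mu_k$. Thus \eqref{eq:pmean} and Step~2 verify the drift condition in \eqref{eq:ek} under $\PP$. This proves part (2).\qed

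\section{The stationary law}\label{app:stationary}

\subsection{Proof of Corollary~\ref{cor:forget}}

Let $a$ be supported on $\cC$, with $a_k\ne0$. Take a triple $(k,l,m)$ with $l,m\in\cP\setminus\{\pm k\}$. Since $p_k$ has a density and is independent of $(p_l,p_m)$, the corresponding term of $\Psi_a$ is positive almost surely. Hence $\Sigma$ is positive definite.

An elliptic diffusion with smooth coefficients on a torus has a smooth positive transition density. By Doeblin's theorem, it has a unique stationary law $\pi$, to which it converges exponentially in total variation, uniformly in its initial point. By Theorem~\ref{thm:main}, $\E F(\hat x_{[s]}/\beta)\to\int_s^{s+1}\E\bar F(\Theta(s'))\,ds'$. This proves the first claim.

For a triple $(k,l,m)$, we have $\partial_{\theta_k}(\theta_k+\theta_l+\theta_m)\in\{1,2,3\}$. So $-\operatorname{div}\mu$ has the stated form. Write $\pi$ also for the smooth positive stationary density. Testing stationarity against $\log\pi$ and integrating by parts gives
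\[
\E_\pi[-\operatorname{div}\mu]=\frac12\int\frac{\nabla\pi^\top\Sigma\nabla\pi}{\pi}.
\]
The right side vanishes only if $\pi$ is uniform. That would force $\operatorname{div}\mu\equiv0$, which fails at $\theta=0$.\qed

\subsection{Proof of Theorem~\ref{thm:recover}}

Rescaling $v$, $\beta$ and $b$, we may assume that $\min_kr_k=1$ when studying $\pi$. For large $b$ all frequencies are coherent, and Assumption~\ref{ass:sum} holds. Define
\[
\Phi_r(\theta)=-\frac1{12}\sum_{(k,l,m)\in\cZ}r_k^2r_l^2r_m^2\cos(\theta_k+\theta_l+\theta_m),
\]
and write $\Phi$ for the case $r\equiv1$. The global minimizers of $\Phi_r$ are the $\theta$ for which $k\mapsto e^{\mathrm{i}\theta_k}$ is a character of $\mathbb{Z}_d$. They correspond to the shifts of $v$, and we call them the \emph{true points}. For every odd vector $a$, expanding the square gives
\begin{align}\label{eq:iso}
\sum_{(k,l,m)\in\cZ}(a_k+a_l+a_m)^2=6d\sum_{k\in\cK_+}a_k^2.
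\end{align}
Indeed, with $a_0=0$, triples containing a zero may be added at no cost, and the cross terms then sum to zero. Put $\gamma=8b/d$. By \eqref{eq:mu}, \eqref{eq:Psi} and \eqref{eq:iso}, as $b\to\infty$ and $r\to1$,
\begin{align}\label{eq:fd}
\mu=-\nabla\Phi+o(1)\ \text{ in }C^2,\qquad\Sigma=\frac2\gamma\big(I+o(1)\big).
\end{align}
The next lemma is a statement of Freidlin--Wentzell type \cite{fw}, which we prove directly.

\begin{lem}\label{lem:gibbs}
Let $w=-\gamma^{-1}\log\pi-\Phi$. Then $\max w-\min w\to0$ as $b\to\infty$ and $r\to1$.
\end{lem}

\begin{proof}
\emph{Step 1: a gradient bound.} The density satisfies $\frac12\operatorname{tr}(\Sigma\nabla^2\pi)=\operatorname{div}(\pi\mu)$. Near a point $\theta$, rescale space by the length $1/(\gamma\kappa)$, where $\kappa=\|\mu(\theta)\|+\gamma^{-1/2}$. The rescaled equation is uniformly elliptic on the unit ball, with coefficients bounded in $C^1$. Harnack's inequality and the interior gradient estimate \cite{gt} give $\|\nabla\log\pi(\theta)\|\le C\gamma\kappa$. Thus
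\[
\|\nabla w\|\le C\|\nabla\Phi\|+o(1).
\]
Along a subsequence, $w$ converges uniformly to some $w_\infty$. The critical set of $\Phi$ is a compact real algebraic set. It has finitely many components, each connected by rectifiable paths. By the gradient bound, $w_\infty$ is constant on each component.

\emph{Step 2: the limit is constant.} Suppose that $w_\infty$ is not constant. Then there are a level $c$ and numbers $c_1,c_2>0$ such that, far along the subsequence, $w$ takes the value $c$, and $\|\nabla\Phi\|\ge c_2$ on $\{|w-c|\le c_1\}$. Fix $K$ with $Kc_1>\max\Phi-\min\Phi$. Let $m$ be the probability measure with density proportional to
\[
\exp\big(-\gamma(\Phi+K|w-c|)\big).
\]
Since $w$ is uniformly Lipschitz, $m(|w-c|\le c_1)\to1$. Hence $\liminf\E_m\|\nabla\Phi\|^2\ge c_2^2$.

By \eqref{eq:fd}, the stationary current $\pi\mu-\frac12\Sigma\nabla\pi$ equals $\pi(\nabla w+o(1))$. It is divergence-free, so it is orthogonal to $f(w)\nabla w$ for every continuous $f$. Taking $f(w)=\exp(\gamma w-\gamma K|w-c|)$ gives $\E_m\|\nabla w\|^2\to0$. On the other hand, integration by parts gives
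\[
\E_m\big[\|\nabla\Phi\|^2+K\operatorname{sign}(w-c)\,\nabla w\cdot\nabla\Phi\big]=\gamma^{-1}\E_m[\operatorname{tr}\nabla^2\Phi]\to0.
\]
So $\E_m\|\nabla\Phi\|^2\to0$, a contradiction.
\end{proof}

Let $\mathcal{N}$ be the set of $\theta$ within $\ell^\infty$-distance $1$ of a true point. Outside $\mathcal{N}$, $\Phi$ exceeds its minimum by a fixed positive gap. By Lemma~\ref{lem:gibbs}, there is $\kappa_d>0$ such that the oscillation of $w$ is less than half of this gap, for all $r\in[1,1+\kappa_d]^{\cK_+}$ and all large $b$. For such $r$, it follows that $\pi(\mathcal{N})\to1$ as $b\to\infty$.

Fix such an $r$. As $b\to\infty$, we have $\mu_k\to-r_k^{-2}\partial_k\Phi_r$ and $\Sigma\to0$. Testing stationarity against $\Phi_r$ gives $\E_\pi\|\nabla\Phi_r\|^2\to0$. The true points are the only critical points of $\Phi_r$ in $\mathcal{N}$. Indeed, for $\|\theta\|_\infty\le1$, the quantity $\theta\cdot\nabla\Phi_r$ is a positive combination of terms $x\sin x$ with $x=\theta_k+\theta_l+\theta_m\in[-3,3]$. By \eqref{eq:iso}, it vanishes only at $\theta=0$. Hence $\pi$ concentrates on the true points.

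Finally, $p_k\to r_k^2$ in $\nu$-probability as $b\to\infty$. So for large $b$, the variable $Z^\theta$ with $\theta\sim\pi$ is within relative distance $\epsilon_0/2$ of a shift of $v$, with probability at least $1-\epsilon_0/2$. Corollary~\ref{cor:forget} completes the proof.\qed

\section{Small batches}\label{app:small}

Here the time horizon is infinite, and we work with the original chain under $\PP$. Let
\[
A_k(t)=\prod_{j<t}\big(1+\alpha_k^{(j)}\big)>0.
\]
We use the following consequence of Kolmogorov's maximal inequality, applied on dyadic blocks. If $m_t$ is a centered random walk with step variance at most $Ch$, where $h\le1$, then for every $\kappa>0$,
\begin{align}\label{eq:max}
\sup_{t\ge0}\big(|m_t|-\kappa ht\big)\quad\text{is tight, uniformly in }h.
\end{align}

\subsection{Proof of Proposition~\ref{prop:fixed}}

Let $\lambda=\max_k\lambda_k<0$, and choose $\kappa>0$ with $\lambda+3\kappa<0$. By \eqref{eq:step},
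\[
\hat X_k^{(t)}=A_k(t)\Big(\hat X_k^{(0)}+\sum_{j<t}\frac{E_k(j)}{A_k(j)}\Big),\qquad|E_k(j)|\le J_j\|\hat x^{(j)}\|^2,
\]
where $J_j=CB^{-1}\sum_i\|y_i\|^3/\min_k(1+\alpha_k^{(j)})$ and the sum is over batch $j$. The variables $\log(1+\alpha_k^{(j)})$ and $\log^+J_j$ have finite second moments. Hence
\[
M=\sup_{t,k}\big(|\log A_k(t)-\lambda_kt|+\log^+J_t-\kappa t\big)
\]
is almost surely finite. We claim that if $\|\hat x^{(0)}\|$ is small enough in terms of $M$, then
\begin{align}\label{eq:ind}
\|\hat x^{(t)}\|\le2\sqrt d\,e^M\|\hat x^{(0)}\|e^{(\lambda+\kappa)t}\qquad\text{for all }t.
\end{align}
If this holds before time $t$, then for $j<t$,
\begin{align}\label{eq:Esum}
\frac{|E_k(j)|}{A_k(j)}\le C_M\|\hat x^{(0)}\|^2e^{(2\lambda-\lambda_k+3\kappa)j}\le C_M\|\hat x^{(0)}\|^2e^{(\lambda-\lambda_k)t}e^{(\lambda+3\kappa)j}.
\end{align}
Summing over $j$ and using $A_k(t)\le e^{M+(\lambda_k+\kappa)t}$ proves \eqref{eq:ind} at time $t$.

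Thus there is a ball around the origin from which the chain converges to zero with probability at least $1/2$. Since $\|M(x;y)\|\le\|y\|$, the norm $\|\hat x^{(t)}\|$ is at most $(1-\eta)^t\|\hat x^{(0)}\|$ plus a stationary, exponentially weighted average of the $\|y_i\|$. This average is ergodic, and is below any given positive level with positive probability. So the chain visits the ball infinitely often, and L\'evy's zero-one law proves part (1).

In part (2), all $\lambda_k$ tend to a common negative limit, and $M$ is tight by \eqref{eq:max} and the second-moment bounds. For small $\kappa$ and $\beta$, the first bound in \eqref{eq:Esum} is summable. Hence $\hat X_k^{(t)}/A_k(t)=\hat X_k^{(0)}+O_P(\beta^2)$, uniformly in $t$. Since $A_k(t)>0$ and $|\hat X_k^{(0)}|$ is of order $\beta$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:small}}

Recall that $g_k=(\Lambda_k-1/2)/b$, and put $g=\max_kg_k<0$. The condition on $k$ in the theorem is $g_k>2g$. Choose $\kappa>0$ such that $g+3\kappa<0$, and $2g-g_k+3\kappa<0$ for all such $k$.

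\paragraph{Step 1: the multipliers.}
The variables $1/(1+\alpha_k)$ are bounded in $L^8$. For $\eta\le1/2$ this is clear. For $\eta>1/2$ we have $B\to\infty$, and $B^{-1}\sum_i|Y_{i,k}|^2$ stochastically dominates a Gamma variable with shape and rate $B$. By Lemma~\ref{lem:moments}, $\log(1+\alpha_k)$ therefore has mean $hg_k+o(h)$ and variance $O(h)$. By \eqref{eq:max}, the event
\begin{align}\label{eq:Aevent}
|\log A_k(t)-g_kht|\le M+\kappa ht\qquad\text{for all }t\text{ and }k
\end{align}
has probability arbitrarily close to one for a large constant $M$, uniformly in small $\beta$. Fix such an $M$. Constants below may depend on it.

\paragraph{Step 2: the remainder.}
Write \eqref{eq:step} as $Z_k'=(1+\alpha_k)Z_k+F_k$, and suppose that $\|Z\|$ is bounded. By \eqref{eq:rhomean}, the mean of $F_k$ under $\QQ$ is $-hp_kZ_k+O(h\beta\|Z\|^2)$. By the one-observation bound of Lemma~\ref{lem:lr}, passing to $\PP$ changes this mean by $O(h\beta^2\|Z\|^2)$. Also $\|F_k\|_{L^4}=O(\beta\sqrt h\|Z\|^2)$. Define $E_k$ by
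\[
Z_k'=(1+\alpha_k)e^{-hp_k}(Z_k+E_k),\qquad\text{so that}\qquad
E_k=(e^{hp_k}-1)Z_k+\frac{e^{hp_k}F_k}{1+\alpha_k}.
\]
The terms $hp_kZ_k$ cancel in the mean. Since $\|\alpha_k/(1+\alpha_k)\|_{L^2}=O(\sqrt h)$, we obtain
\begin{align}\label{eq:Ebounds}
|\E E_k|\le Ch\beta\|Z\|^2,\qquad\|E_k\|_{L^2}\le C\sqrt h\,\beta\|Z\|^2.
\end{align}
With $\Pi_k(t)=A_k(t)\exp\big(-h\sum_{j<t}p_k^{(j)}\big)>0$, the iterates are
\begin{align}\label{eq:duhamel}
Z_k^{(t)}=\Pi_k(t)\big(Z_k^{(0)}+\Xi_k(t)\big),\qquad\Xi_k(t)=\sum_{j<t}\frac{E_k(j)}{\Pi_k(j)}.
\end{align}

\paragraph{Step 3: a bootstrap.}
Let $\tau$ be the first time $t$ at which the inequality in \eqref{eq:Aevent} fails, or
\[
\max_k|Z_k^{(t)}|>e^M(\|u\|+1)e^{(g+\kappa)ht}.
\]
Before $\tau$, the sum $h\sum_jp_k^{(j)}$ is bounded, so $1/\Pi_k(j)\le Ce^{(\kappa-g_k)hj}$. By \eqref{eq:Ebounds}, the $j$-th increment of $\Xi_k$ has conditional mean $O(h\beta w_j)$ and conditional $L^2$ norm $O(\sqrt h\beta w_j)$, where $w_j=e^{(2g-g_k+3\kappa)hj}$. If $g_k>2g$, the sums $h\sum_jw_j$ and $h\sum_jw_j^2$ are bounded, and Doob's inequality gives
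\begin{align}\label{eq:Xi1}
\Big\|\sup_{t\le\tau}|\Xi_k(t)|\Big\|_{L^2}=O(\beta).
\end{align}
For general $k$, multiply the $j$-th increment by the non-increasing weight $e^{-(g-g_k)h(j+1)}$. This replaces $w_j$ by at most $e^{(g+3\kappa)hj}$, so the same bound holds for the weighted sum. Summation by parts gives
\begin{align}\label{eq:Xi2}
\Big\|\sup_{t\le\tau}e^{-(g-g_k)ht}|\Xi_k(t)|\Big\|_{L^2}=O(\beta).
\end{align}
Suppose that \eqref{eq:Aevent} holds and that the suprema in \eqref{eq:Xi2} are at most $1/2$. For small $\beta$, \eqref{eq:duhamel} then gives $|Z_k^{(t)}|\le e^M(\|u\|+1)e^{(g+\kappa)ht}$ for every finite $t\le\tau$. This forces $\tau=\infty$, which proves the exponential decay. Since $\Pi_k(t)>0$ and $Z_k^{(0)}$ is bounded away from zero, \eqref{eq:duhamel} and \eqref{eq:Xi1} prove \eqref{eq:frozen}.\qed

\end{document}
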